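# A Tight Lower Bound for Computing a Symmetric Leontief Economy Equilibrium with a Larger Support

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the linear complementarity problem (LCP) of a Leontief economy with a positive symmetric $n\times n$ matrix. Zhu, Dang and Ye gave an FPTAS for one equilibrium, and asked whether their approach gives a PTAS for an equilibrium with a larger support in a bimatrix game with identical payoffs. We prove that, under the randomized exponential time hypothesis (ETH), no such PTAS exists for the game or for the economy. Under randomized Gap-ETH, we determine the exponent of the running time up to a constant factor. Even if some exact equilibrium benefits $99\%$ of the traders, finding a well-supported $\varepsilon$-equilibrium that benefits two of them takes time $n^{\Omega(\log n/\varepsilon^2)}$, which matches enumeration of sparse strategies. The bound holds for $n^{-1/2+\gamma}\le\varepsilon\le\varepsilon_0$, where $\gamma>0$ is fixed, $\varepsilon_0$ is a small constant, and $\varepsilon(n)$ satisfies a mild regularity condition. Under randomized ETH alone, the exponent loses a factor polylogarithmic in $\log n/\varepsilon$.

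**Keywords** linear complementarity problem · Leontief economy · common-payoff game · exponential time hypothesis

## 1 Introduction

Let $A$ be a symmetric $n\times n$ matrix with positive entries, and let $e$ be the vector of all ones. The equilibria of the Leontief economy with matrix $A$ correspond to the solutions of the LCP

$$Au+v=e,\qquad u^Tv=0,\qquad u,v\ge0,\quad u\neq0. \tag{1}$$

Here $u_i$ is the utility of trader $i$, so the support of $u$ is the set of traders who benefit from the market.

Zhu, Dang and Ye [22] approximate a solution of (1) through a KKT point of the social utility $x^TAx$ on the simplex. The solutions in their experiments have small supports. They also note that a bimatrix game with identical payoff matrices has a trivial equilibrium at its largest entry, and they ask whether quadratic programming offers a PTAS for an equilibrium with a larger support.

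In this paper we answer the question negatively under randomized ETH. We construct symmetric matrices for which it is hard to distinguish two cases. In the first, an exact equilibrium has support at least $0.99n$. In the second, every $\varepsilon$-equilibrium is within $O(\varepsilon)$ of the trivial one.

Under randomized Gap-ETH, this takes time $n^{\Omega(\log n/\varepsilon^2)}$ for all regular accuracy sequences between $n^{-1/2+\gamma}$ and a small constant (Theorem 5). The exponent is optimal. The range is essentially optimal too, because enumerating supports takes time $2^{O(n)}$. Thus symmetry makes one equilibrium easy to approximate, but for a second equilibrium it saves at most a constant factor in the exponent of the general-purpose algorithm.

Our method encodes a formula with about $\log^2 n/\varepsilon^2$ clauses in one mixed strategy. Some pure strategies propose assignments to blocks of $\Theta(\log n)$ clauses. Others report majorities of hash bits of $g=\Theta(1/\varepsilon^2)$ proposals. A majority has correlation $\Theta(1/\sqrt g)$ with each of its inputs, and this correlation drops by a constant factor when the proposals are randomized. The social utility therefore rewards commitment to one assignment, at scale $\varepsilon$.

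A random polytope then serves two purposes. Its vertices test that the proposals are evenly spread and consistent. Its interior points equalize payoffs, so that a satisfying assignment gives an exact equilibrium.

## 2 Connection to the Leontief Market and the Nash Game

### 2.1 Exact and approximate equilibria

Let $\Delta$ denote the unit simplex of the appropriate dimension. For symmetric $A$, a pair $x,y\in\Delta$ is an *$\varepsilon$-equilibrium* of the common-payoff game $(A,A)$ if

$$\max_i(Ay)_i\le x^TAy+\varepsilon,\qquad \max_i(Ax)_i\le x^TAy+\varepsilon .$$

It is *well supported* if every pure strategy played with positive probability is within $\varepsilon$ of a best response. We call $x$ a *symmetric equilibrium* if $(x,x)$ is a $0$-equilibrium, that is, if $x$ is a KKT point of $\max\{x^TAx:x\in\Delta\}$.

Suppose the entries of $A$ lie in $[1/2,1]$. If $x$ is a symmetric equilibrium, then $u=x/(x^TAx)$ solves (1), and $x$ is an equilibrium price vector. Conversely, let $0\ne u\ge0$ and $v=e-Au\ge0$, with $u^Tv\le\varepsilon\, e^Tu$. Then $x=u/e^Tu$ satisfies

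$$x^TAx\ge\frac{1-\varepsilon}{e^Tu}\ge(1-\varepsilon)\max_i(Ax)_i,$$

so $(x,x)$ is an $\varepsilon$-equilibrium. It is well supported if $v_i\le\varepsilon$ whenever $u_i>0$. The following promise problem thus covers both the market and the game.

**Problem $\mathrm{Support}(\varepsilon)$.** The input is a symmetric rational matrix $A\in[1/2,1]^{n\times n}$ and an index $o$ with $a_{oo}=1$. Distinguish between these cases.

* **Yes:** there is a symmetric equilibrium $x$ with $x_o=0$, $\max_ix_i\le1/3$, and at least $0.99n$ positive coordinates.
* **No:** every $\varepsilon$-equilibrium $(x,y)$ has $x_o,y_o\ge1-16\varepsilon$, and the pure pair $(o,o)$ is the only well-supported one.

### 2.2 Earlier work

Computing one exact symmetric equilibrium is CLS-complete (Ghosh and Hollender [11]). McLennan and Tourky [20] used the connection with quadratic programming to prove NP-hardness of decision problems about exact equilibria. For approximate equilibria, the benchmark is the following form of a well-known sampling theorem.

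**Theorem 1** *(Althöfer [2]; Lipton, Markakis and Mehta [17]) For symmetric $A\in[0,1]^{n\times n}$ and $\varepsilon\in(0,1)$, one can compute in time $n^{O(\log n/\varepsilon^2)}$ a list of well-supported $\varepsilon$-equilibria such that the supports of every exact equilibrium are contained in those of some member of the list. Hence $\mathrm{Support}(\varepsilon)$ can be solved in this time.*

*Proof* Enumerate the pairs $(\hat x,\hat y)$ of uniform distributions on multisets of size $O(\log n/\varepsilon^2)$. Let $R$ and $S$ be the sets of $\varepsilon/2$-best responses to $\hat y$ and $\hat x$. If $R$ and $S$ contain the supports of $\hat x$ and $\hat y$, mix in the uniform distributions on $R$ and $S$ with weight $\varepsilon/2$. The result is a well-supported $\varepsilon$-equilibrium with supports $R,S$.

By Hoeffding's inequality, some sample from a given exact equilibrium preserves all payoffs to within $\varepsilon/4$. For that sample, $R$ and $S$ contain the supports of the equilibrium. □

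For *general* bimatrix games and constant $\varepsilon$, equilibria with extra properties are known to be hard to find. Hazan and Krauthgamer [13] and Austrin, Braverman and Chlamtáč [4] reduce from planted clique. Braverman, Ko and Weinstein [5] and Deligkas, Fearnley and Savani [7] obtain quasi-polynomial bounds under ETH from the free games of Aaronson, Impagliazzo and Moshkovitz [1]. Large supports are among the properties treated in [7]. Our use of threat strategies and an outside option follows this line of work, although the threats there rely on opposed payoffs.

Golowich [12] recently showed that the dependence $1/\varepsilon^2$ is necessary, up to lower-order factors in the exponent, for two other problems. One is finding any equilibrium of a general bimatrix game, under conjectures about PPAD. That problem is trivial for common payoffs. The other is estimating the value of a free game, under ETH. That bound does not transfer directly through the usual gadget, which uses exponentially many strategies to keep the questions uniformly distributed. Our proof does not use these results.

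### 2.3 Hardness assumptions

Randomized ETH [15] states that, for some $c>0$, no bounded-error randomized algorithm solves 3-SAT on $N$ variables in time $O(2^{cN})$. Randomized Gap-ETH [9, 19] asserts such a bound for distinguishing satisfiable formulas from those in which every assignment violates a fixed fraction of the clauses. We use the following standard consequences of sparsification [15], Dinur's quasi-linear PCP [8], and degree reduction [10].

**Theorem 2** *Under either hypothesis there is $\beta_0>0$ for which the following holds. Consider 3-CNF formulas with $m$ clauses in which each variable occurs at most five times. No bounded-error randomized algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\beta_0m$ clauses*

1. *in time $O(2^{c_0m})$, for some $c_0>0$, under randomized Gap-ETH;*
2. *in time $O(2^{m/\log^{C_0}m})$, for some $C_0$, under randomized ETH.*

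## 3 Decision of the Existence of a Second Equilibrium

We first reduce a social optimization problem with linear side constraints to an equilibrium problem. Let $Q$ be a symmetric matrix with entries in $[-5,5]$. Let $\mathcal F$ be a list of vectors with entries in $[-2,2]$, called *tests*, and let $s\in(0,1]$. Consider two conditions.

* **(Y)** $Q$ has a symmetric equilibrium $x$ with $|x^TQx|\le s/4$ and $f^Tx=0$ for all $f\in\mathcal F$.
* **(N)** If $x,y\in\Delta$ satisfy $f^Tx\le s$ and $f^Ty\le s$ for all $f\in\mathcal F$, then $x^TQy\le-s$.

**Theorem 3** *If $Q$ has order $n_1$, one can construct in polynomial time a symmetric matrix $A$ of order $2n_1+|\mathcal F|+1$, with entries in $[1/2,1]$ and a new index $o$ with $a_{oo}=1$, such that:*

1. *Under (Y), the vector $x$ extended by zeros is a symmetric equilibrium of $A$, and $x^TAx<2/3$.*
2. *Under (N), $A$ is a No instance of $\mathrm{Support}(\varepsilon)$ for every $\varepsilon\le s/6144$.*

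*Proof* Put $r=s/4$, and call the indices of $Q$ *core* indices. Let $T$ have a row $f^T-re^T$ for each test $f$, and a row $2Q_\xi-re^T$ for each row $Q_\xi$ of $Q$. These rows, the *threats*, have entries in $[-11,11]$. Define

$$M=\begin{pmatrix}Q&T^T&-re\\ T&12\,ee^T&24e\\ -re^T&24e^T&36\end{pmatrix},\qquad A=\frac{M+60\,ee^T}{96},$$

and let $o$ be the last index.

Assume (Y), and put $w=x^TQx\in[-r,r]$. Against $x$, the index $o$ and the threats of the first kind earn $-r\le w$ in $M$. Threats of the second kind earn at most $2w-r\le w$. This proves part 1.

Assume (N). An $\varepsilon$-equilibrium $(x,y)$ of $A$ is an $\varepsilon'$-equilibrium of $M$, where $\varepsilon'=96\varepsilon\le r/16$.

Suppose that both players put mass more than $1/4$ on the core. Let $x',y'$ be their normalized core parts, and put $w=x'^TQy'$. Against $y$, no row earns more than $4\varepsilon'$ above $x'$. Against each column outside the core, every row outside the core earns at least as much as every core row. Hence the core part $\phi^T$ of any row outside the core satisfies

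$$\phi^Ty'\le w+16\varepsilon'\le w+r. \tag{2}$$

For row $o$, this gives $w\ge-2r$. Averaging (2) over threats of the second kind, with weights $x'$, gives $2w-r\le w+r$, so $w\le2r$. Threats of the first kind then give $f^Ty'\le w+2r\le s$. By symmetry, $f^Tx'\le s$ for every test. Now (N) gives $w\le-4r$, a contradiction.

Thus one strategy, say $y$, has core mass at most $1/4$. Row $o$ beats every other row by at least $12$ on each column outside the core, and loses by at most $12$ on each core column. Against $y$ it therefore beats every other row by at least $6$. It follows that $1-x_o\le\varepsilon'/6=16\varepsilon$, and that $x_o=1$ in the well-supported case. In particular, $x$ has core mass at most $1/4$, so the same conclusions hold for $y$. □

## 4 A Hard Social Optimization Problem

### 4.1 Probabilistic tools

A *sign* is a uniform element of $\{-1,1\}$. We use four known facts, in which all constants are absolute.

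**(F1)** (Litvak, Pajor, Rudelson and Tomczak-Jaegermann [18]) Let $Cd\le N\le2^d$. With probability tending to one as $d\to\infty$, the convex hull of $N$ independent uniform points of $\{-1,1\}^d$ and their negatives contains

$$\{z:\ \|z\|_\infty\le c,\ \ \|z\|_2\le c\sqrt{\ln(N/d)}\}.$$

**(F2)** ([21, Theorem 4.4.5]) A $g\times J$ matrix of independent signs has operator norm at most $C(\sqrt g+\sqrt J+\tau)$ with probability at least $1-2\exp(-\tau^2)$.

**(F3)** (The $L^1$ Berry–Esseen inequality [6]) If the $X_i\in[-1,1]$ are independent, with mean zero and total variance $\sigma^2$, then $\mathbb E|\sum_iX_i|=\sqrt{2/\pi}\,\sigma+O(1)$.

**(F4)** (Symmetrization and contraction [16]) Let $h_1,\dots,h_J$ be independent vectors of independent signs, and let $\mathcal P$ be a compact set. Then

$$\mathbb E\sup_{p\in\mathcal P}\Big|\frac1J\sum_j\big(|p^Th_j|-\mathbb E|p^Th_j|\big)\Big|\le4\,\mathbb E\sup_{p\in\mathcal P}\Big|\frac1J\sum_jp^Th_j\Big|.$$

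### 4.2 Construction of the social utility

Fix $\beta\in(0,1)$ and $\gamma\in(0,1/2)$. Depending on them, we choose a large integer $\Lambda$, then a small rational $\delta>0$, and then a large integer $g_0$. Let $n$ be sufficiently large, and let $g$ be a perfect square with $g_0\le g\le n^{1-2\gamma}$. Put

$$b=\Big\lfloor\frac\gamma2\log_2n\Big\rfloor,\qquad K=gb,\qquad J=\Lambda K,\qquad d=K+J+1,\qquad s=\frac\delta{\sqrt g}.$$

Let $\rho$ be the expected absolute value of the average of $g$ independent signs. By (F3),

$$\rho=\sqrt{\frac2{\pi g}}+O\Big(\frac1g\Big),\qquad\text{so}\qquad \frac1{2\sqrt g}\le\rho\le\frac1{\sqrt g}. \tag{3}$$

**Blocks and checks.** Take a 3-CNF formula with at most $gb^2$ clauses, in which each variable occurs at most five times. Divide the clauses into $K$ *blocks* of at most $b$ clauses. Divide the blocks into $b$ *groups* of size $g$, and write $G(i)$ for the group of block $i$.

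Let $\Sigma_i$ be the set of $0/1$ assignments to the variables of block $i$ that satisfy its clauses. Then $|\Sigma_i|\le8^b$. We assume that every $\Sigma_i$ is nonempty, since otherwise the formula can be rejected at once.

For each variable $\nu$, list the blocks containing it, and form a *check* $(i,i',\nu)$ for every two consecutive blocks in the list. Each block lies in at most $6b$ checks. Greedy edge coloring divides the checks into at most $12b$ *layers*, so that each block occurs at most once in each layer.

**Random choices.** Draw independent signs $h_j(i,a)$ for $1\le j\le J$, all blocks $i$, and all $a\in\Sigma_i$. Also draw $d2^b$ uniform points of $\{-1,1\}^d$, and let $\mathcal T$ list them together with their negatives. By (F1), with probability $1-o(1)$,

$$\operatorname{conv}\mathcal T\supseteq\{z:\ \|z\|_\infty\le c_1,\ \ \|z\|_2\le c_1\sqrt b\} \tag{4}$$

for an absolute constant $c_1>0$. The $d$ coordinates are called *types*. There is one for each block $i$, one for each $j$, and one extra type $*$.

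**Indices.** The matrix $Q$ has three kinds of indices:

* *proposals* $(i,a)$ with $a\in\Sigma_i$, of type $i$;
* *reports* $(j,w)$ with $w\in\{-1,1\}^b$, of type $j$;
* *equalizers* $t\in\mathcal T$, of type $*$.

For $x\in\Delta$, let $\bar x\in\mathbb R^d$ be its distribution of types. The intended distribution $\mu$ is given by $\mu_i=1/(3K)$, $\mu_j=1/(3J)$ and $\mu_*=1/3$.

**Tests.** For each $t\in\mathcal T$, include the test $f_t(\xi)=t_{\mathrm{type}(\xi)}-t^T\mu$. Thus

$$f_t^Tx=t^T(\bar x-\mu).$$

For each layer, define a linear map $D:\Delta\to\mathbb R^d$. If the $k$th check of the layer is $(i,i',\nu)$, put

$$D(x)_k=\sum_{a\in\Sigma_i}x_{(i,a)}a(\nu)-\sum_{a\in\Sigma_{i'}}x_{(i',a)}a(\nu).$$

The remaining coordinates are zero. Include the test $x\mapsto t^TD(x)$ for each layer and each $t\in\mathcal T$. Its coefficients lie in $[-1,1]$, because each block occurs at most once in the layer.

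**The matrix.** Let $Q^0$ be the symmetric matrix whose only nonzero entries are

$$Q^0_{(i,a),(j,w)}=Q^0_{(j,w),(i,a)}=w_{G(i)}\,h_j(i,a).$$

A best report thus states a majority of hash bits for each group. This use of majority comes from random access codes [3] and from the Gap-Hamming reduction of [14].

Let $E$ have column $f_t$ at each equalizer $t$, and zero columns elsewhere. Define

$$Q=Q^0+E+E^T-\frac{2\rho}9\,ee^T. \tag{5}$$

Its entries lie in $[-5,5]$. The total number of indices and tests is $O(gb8^b+\Lambda gb^22^b)=o(n)$.

### 4.3 Satisfiable formulas give an exact equilibrium

**Lemma 1** *If the formula is satisfiable, then with probability $1-o(1)$ condition (Y) holds for a vector $x$ that has $\bar x=\mu$ and is positive on every equalizer.*

*Proof* Fix a satisfying assignment, and let $a_i^*$ be its restriction to block $i$. Let $S_{j,G}=\sum_{i\in G}h_j(i,a_i^*)$. Set $w^j_G=1$ if $S_{j,G}\ge0$, and $w^j_G=-1$ otherwise. Give mass $1/(3K)$ to each proposal $(i,a_i^*)$ and mass $1/(3J)$ to each report $(j,w^j)$. The remaining mass $1/3$ will go to equalizers. However it is distributed, we have $\bar x=\mu$ and all tests vanish. In particular, $E^Tx=0$.

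We first show that the chosen indices maximize $Q^0x$ within their types. A proposal earns $\alpha(i,a)/3$, where

$$\alpha(i,a)=\frac1J\sum_jw^j_{G(i)}h_j(i,a).$$

This is an average of $J$ independent variables with values $\pm1$. Its mean is $\rho$ if $a=a_i^*$, and zero otherwise. By Hoeffding's inequality and (3), it deviates from its mean by $\rho/2$ or more with probability at most $2\exp(-\Lambda b/32)$. For large $\Lambda$ this is at most $n^{-2}$. So with probability $1-o(1)$ no such deviation occurs, and $a_i^*$ is best in every block.

The report $(j,w^j)$ is best in its type by definition. It earns $\psi_j/3$, where

$$\psi_j=\frac1K\sum_G|S_{j,G}|,\qquad \mathbb E\psi_j=\rho,\qquad\operatorname{Var}\psi_j\le\frac{bg}{K^2}=\frac1K .$$

It remains to equalize the types. Define $\pi,q\in\mathbb R^d$ by

$$\pi_i=\frac{\alpha(i,a_i^*)}3,\qquad\pi_j=\frac{\psi_j}3,\qquad\pi_*=0,\qquad q=\frac\rho3e-\pi .$$

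Then $\mathbb E\|q\|_2^2\le(K/J+J/K+1)/9\le\Lambda$. Since $b\to\infty$, Markov's inequality gives $\|6q\|_2\le c_1\sqrt b$ with probability $1-o(1)$.

Next, $|q_i|$ and $|q_*|$ are at most $\rho/3\le c_1/6$, provided $g_0$ is large. Each $\psi_j$ depends on $K$ signs, and changing one sign changes it by at most $2/K$. By the bounded differences inequality, all $|q_j|$ are at most $c_1/6$, except with probability $2J\exp(-c_1^2K/8)=o(1)$.

Hence $6q\in\operatorname{conv}\mathcal T$ by (4). Distribute mass $1/6$ over the equalizers according to a distribution with mean $6q$, and the last $1/6$ uniformly. Since $\mathcal T$ is symmetric, $\sum_tx_t\,t=q$. Therefore $(Ex)_\xi=q_{\mathrm{type}(\xi)}-q^T\mu$, and

$$(Qx)_\xi\le\frac\rho3-q^T\mu-\frac{2\rho}9\quad\text{for all }\xi,$$

with equality on the support of $x$. So $x$ is a symmetric equilibrium.

Finally, $x^TEx=0$, so

$$x^TQx=\frac29\Big(\frac1J\sum_j\psi_j-\rho\Big).$$

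The right side has mean zero and variance at most $1/(JK)=o(s^2)$. By Chebyshev's inequality, its absolute value is at most $s/4$ with probability $1-o(1)$. □

### 4.4 Formulas far from satisfiable have low social utility

Suppose now that every assignment violates at least $\beta gb^2$ clauses. In this subsection, the constants in $O(\cdot)$ are absolute. For a distribution $p_i$ on $\Sigma_i$, write $h_j(p_i)=\sum_ap_i(a)h_j(i,a)$. For $p=(p_1,\dots,p_K)$, define the *purity*

$$P(p)=\frac1K\sum_i\|p_i\|_2^2 .$$

**Lemma 2** *With probability at least $0.99-o(1)$, the following hold simultaneously for all $p$.*

1. *For each group $G$, the matrix $(h_j(p_i))_{i\in G,\,j\le J}$ has operator norm $O(\sqrt J)$.*
2. *We have*
$$\frac1{KJ}\sum_G\sum_j\Big|\sum_{i\in G}h_j(p_i)\Big|\le\sqrt{\frac{2P(p)}{\pi g}}+O\Big(\frac1g+\frac1{\sqrt{\Lambda g}}\Big).$$

*Proof* There are at most $b8^K$ ways to choose a group and one assignment for each of its blocks. For $\Lambda\ge4$, fact (F2) with $\tau=\sqrt J$ and a union bound prove part 1 for point masses, with probability $1-o(1)$. The general case follows by convexity of the norm.

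For part 2, apply (F4) to each group, taking $\mathcal P$ to be the product of its $g$ simplices. The right side of (F4) is at most

$$4\sum_{i\in G}\mathbb E\max_{a\in\Sigma_i}\Big|\frac1J\sum_jh_j(i,a)\Big|=O\big(g\sqrt{b/J}\big).$$

Sum over the groups, divide by $K$, and apply Markov's inequality. With probability at least $0.99$, the left side in part 2 differs from its expectation by $O(\sqrt{b/J})=O(1/\sqrt{\Lambda g})$, uniformly in $p$.

For fixed $p$, the variables $h_j(p_i)\in[-1,1]$ are independent, with mean zero and variance $\|p_i\|_2^2$. By (F3) and the Cauchy–Schwarz inequality, the expectation is

$$\frac1K\sum_G\Big(\sqrt{\frac2\pi\sum_{i\in G}\|p_i\|_2^2}+O(1)\Big)\le\sqrt{\frac{2P(p)}{\pi g}}+O\Big(\frac1g\Big).\qquad\square$$

**Lemma 3** *If (4) and the conclusions of Lemma 2 hold, then (N) holds.*

*Proof* Let $x,y\in\Delta$ give every test a value at most $s$. Let $p_i$ be the distribution of $x$ on $\Sigma_i$ conditioned on type $i$. Let $\omega_j\in[-1,1]^b$ be the mean of $w$ under $y$ conditioned on type $j$. For types of mass zero, choose these arbitrarily.

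*Step 1: consequences of the tests.* The support function of the intersection of two norm balls is the infimal convolution of their support functions. So by (4), any $z\in\mathbb R^d$ with $\max_{t\in\mathcal T}t^Tz\le s$ can be written as $z'+z''$ with $\|z'\|_1+\sqrt b\,\|z''\|_2\le s/c_1$. Consequently,

$$\|z'\|_1=O(\delta/\sqrt g),\qquad\|z''\|_2=O(\delta/\sqrt K),\qquad\|z\|_1=O(\delta\sqrt\Lambda). \tag{6}$$

This applies to $\bar x-\mu$, to $\bar y-\mu$, and to $D(x)$ for every layer.

*Step 2: the proposals cannot be nearly pure.* Let $a_i$ be a most likely assignment under $p_i$. Put $\eta_i=1-p_i(a_i)$, so that $\eta_i\le1-\|p_i\|_2^2$. Write $p_i[\nu]$ for the probability under $p_i$ that $\nu=1$.

Each block occurs at most once in a layer. Summing over the checks of one layer therefore gives

$$\sum_{(i,i',\nu)}\big|p_i[\nu]-p_{i'}[\nu]\big|\le3K\big(\|D(x)\|_1+\|\bar x-\mu\|_1\big)=O(\delta\sqrt\Lambda\,K).$$

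Say that a check *fails* if $a_i(\nu)\ne a_{i'}(\nu)$. In that case $1\le\eta_i+\eta_{i'}+|p_i[\nu]-p_{i'}[\nu]|$. So each layer has at most $K(1-P(p)+O(\delta\sqrt\Lambda))$ failed checks.

Give each variable with no failed check its common value under the $a_i$, and set the other variables arbitrarily. Every violated clause contains a variable with a failed check, and each variable occurs at most five times. Hence

$$\beta Kb\le5\cdot12b\cdot K\big(1-P(p)+O(\delta\sqrt\Lambda)\big).$$

For small $\delta$, this gives

$$P(p)\le1-\beta/100. \tag{7}$$

*Step 3: replacing the type distributions by $\mu$.* Let $N$ be the $K\times J$ matrix with entries $N_{ij}=\omega_{j,G(i)}h_j(p_i)$. The proposals of $x$ and the reports of $y$ contribute

$$\Phi(x,y)=\sum_{i,j}\bar x_iN_{ij}\bar y_j$$

to $x^TQ^0y$, and $x^TQ^0y=\Phi(x,y)+\Phi(y,x)$.

We have $|N_{ij}|\le1$. The rows of $N$ in one group form a matrix from Lemma 2(1), multiplied by a diagonal matrix of norm at most one. Stacking the $b$ groups gives $\|N\|=O(\sqrt{bJ})$.

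Decompose $\bar x-\mu$ and $\bar y-\mu$ as in (6). Removing the two parts $z'$ changes $\Phi$ by $O(\delta/\sqrt g)$, because the entries of $N$ are bounded. The restrictions of $\mu$ to the rows and to the columns of $N$ have Euclidean norm at most $1/\sqrt K$. So removing the two parts $z''$ changes $\Phi$ by $\|N\|\cdot O(\delta/K)=O(\delta\sqrt{\Lambda/g})$. Thus

$$\Phi(x,y)\le\frac1{9KJ}\sum_{i,j}N_{ij}+O\big(\delta\sqrt{\Lambda/g}\big).$$

*Step 4: conclusion.* Since $|\omega_{j,G}|\le1$, Lemma 2(2) bounds the last sum. By (7), $\sqrt{P(p)}\le1-\beta/200$. Together with (3), this yields

$$\Phi(x,y)\le\frac\rho9-\frac1{\sqrt g}\Big(\frac\beta{2500}-O\big(\Lambda^{-1/2}+\delta\sqrt\Lambda+g^{-1/2}\big)\Big).$$

Choosing $\Lambda$, $\delta$ and $g_0$ in that order makes the expression in parentheses at least $2\delta$. So $\Phi(x,y)\le\rho/9-2s$, and the same bound holds for $\Phi(y,x)$.

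Finally, $x^TEy=\sum_ty_t\,f_t^Tx\le s$, and likewise $x^TE^Ty\le s$. By (5), $x^TQy\le-2s$. □

Now apply Theorem 3 to $Q$. The resulting matrix has order $o(n)$. Enlarge it to order $n$ by duplicating the row and column of one equalizer. The equilibrium of Lemma 1 can share that equalizer's mass among all the copies. Conversely, merging the copies preserves approximate equilibria of both kinds. Using Lemmas 1–3, we obtain

**Theorem 4** *For every $\beta\in(0,1)$ and $\gamma\in(0,1/2)$ there are constants $c_2\in(0,1)$ and $g_0$ with the following property. Let $n$ be sufficiently large, let $g\in[g_0,n^{1-2\gamma}]$ be a perfect square, and let $b=\lfloor(\gamma/2)\log_2n\rfloor$. Given a 3-CNF formula with at most $gb^2$ clauses and at most five occurrences of each variable, a randomized algorithm running in time $n^{O(1)}$ either correctly declares it unsatisfiable or constructs an $n\times n$ matrix $A$. In the latter case, with probability at least $0.9$:*

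1. *if the formula is satisfiable, $A$ is a Yes instance;*
2. *if every assignment violates at least $\beta gb^2$ clauses, $A$ is a No instance of $\mathrm{Support}(\varepsilon)$ for every $\varepsilon\le c_2/\sqrt g$.*

## 5 The Running Time Lower Bound

Call a sequence of positive rationals $\varepsilon(n)$ *regular* if it is computable in time $n^{O(1)}$ and satisfies $\varepsilon(n+1)\ge\varepsilon(n)/2$. Constants are regular, as are suitably rounded inverse powers of $n$ or of $\log n$.

**Theorem 5** *Fix $\gamma\in(0,1/2)$ and assume randomized Gap-ETH. There are $\varepsilon_0,c>0$ such that, for every regular sequence with $n^{-1/2+\gamma}\le\varepsilon(n)\le\varepsilon_0$ for all large $n$, no bounded-error randomized algorithm solves $\mathrm{Support}(\varepsilon)$ in time*

$$O\big(n^{\,c\log n/\varepsilon^2}\big).$$

*Under randomized ETH, the same holds with $c$ replaced by $1/\log^C(\log n/\varepsilon)$, for a constant $C$.*

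*Proof* Take $\beta_0$ from Theorem 2, and apply Theorem 4 with $\beta=\beta_0/10$. We may assume $g_0\ge81$. Put

$$g(n)=\lfloor c_2/\varepsilon(n)\rfloor^2,\qquad b(n)=\lfloor(\gamma/2)\log_2n\rfloor,\qquad L(n)=g(n)\,b(n)^2 .$$

If $\varepsilon_0$ is small, then for all $n$ beyond some $n_0$ we have $g_0\le g(n)\le n^{1-2\gamma}$. Increasing $n_0$ if necessary, we also have $g(n+1)\le5g(n)$ and $b(n+1)^2\le2b(n)^2$. Hence $L(n+1)\le10L(n)$.

Given a formula with a large number $m$ of clauses, choose the least $n>n_0$ with $L(n)\ge m$. Then $m\le L(n)\le10m$, so

$$\beta_0m\ge\beta L(n),\qquad \frac{\log^2n}{\varepsilon(n)^2}=\Theta(m),\qquad n=2^{O(\sqrt m)} .$$

Theorem 4 therefore reduces the problem of Theorem 2 to $\mathrm{Support}(\varepsilon)$ in time $2^{O(\sqrt m)}$.

Take an algorithm with the first running time, and repeat it a constant number of times to reduce its error. It then solves the problem of Theorem 2 in time $2^{O(cm)+O(\sqrt m)}$, which is impossible for small $c$. The second running time gives $2^{O(m/\log^Cm)}$, which is impossible for $C=C_0+1$. □

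**Corollary 1** *Under the hypotheses of Theorem 5, its lower bounds hold for each of the following tasks, even if $A$ is promised to have a symmetric equilibrium with support at least $0.99n$ and all coordinates at most $1/3$:*

1. *find a well-supported $\varepsilon$-equilibrium of $(A,A)$ that is not pure;*
2. *find an $\varepsilon$-equilibrium of $(A,A)$ in which some player has all probabilities below $1-16\varepsilon$;*
3. *find $u\ge0$ with at least two positive coordinates such that $v=e-Au\ge0$, and $v_i\le\varepsilon$ whenever $u_i>0$.*

*In particular, under randomized ETH none of these tasks has a PTAS.*

*Proof* Each task has a solution on Yes instances. By Section 2.1, none has a solution on No instances. So we can solve $\mathrm{Support}(\varepsilon)$ by running the algorithm for its allotted time and checking its output. □

## 6 Further Remarks

First, the hidden equilibrium also has greater total utility. For a solution of (1) we have $e^Tu=1/(x^TAx)$, where $x=u/e^Tu$. By Theorem 3, this exceeds $3/2$ at the hidden equilibrium, while it equals $1$ at the trivial one. So the lower bounds of Theorem 5 also apply to approximating the largest equilibrium total utility within a factor $3/2$, when $\varepsilon$-equilibria are accepted. Duplicated traders are used only to raise the support to $0.99n$, and this gap does not depend on them.

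Secondly, the same bounds hold for the best Nash equilibrium problem studied in [5, 13]. Put $R_{ij}=a_{ij}/4+3/4$ for $j\ne o$, and $R_{io}=a_{io}/4$. The $\varepsilon/4$-equilibria of $(R,R^T)$ are exactly the $\varepsilon$-equilibria of $(A,A)$. In a Yes instance, an exact equilibrium pays each player at least $7/8$. In a No instance, every $\varepsilon/4$-equilibrium pays each player at most $1/4+12\varepsilon$. Under the hypotheses of Theorem 5, the factor $1/\varepsilon^2$ is therefore necessary even when the welfare gap is a constant.

Finally, we do not know whether ETH alone gives the exact exponent, or whether the reduction can be made deterministic. The equilibrium of Lemma 1 is also only shown to be a KKT point of the social utility. It would be interesting to know whether the same exponent holds when a strict local maximizer with large support is promised.
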